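# Estimation of Entropy under Multiplicative Noise and Sort-Difference Priors

Claude

*Autonomous unpublished manuscript*

**Estimating the entropy of an arbitrary distribution on $m$ bins takes on the order of $m/\log m$ samples. We ask how many are needed when the distribution is itself partly random: an adversary picks arbitrary weights, each is multiplied by an independent copy of a positive variable $\xi$ of known, fixed law, and the result is normalized. We find the minimax error, up to constants depending on that law, whenever $\log\xi$ is infinitely divisible, $|E\xi^{it}|$ is nonincreasing in $|t|$, and $E\xi^7<\infty$. The answer is an explicit formula in the Poisson integral of a truncation of $\log|E\xi^{it}|$. Gamma noise of any fixed shape lowers the sample complexity to $m/(\log m)^2$. Lognormal noise with log-variance $\sigma^2$ lowers it to $m(\log m)^{-3/4}\exp(-\frac{2\sigma}{\pi}\sqrt{\log m})$. Noise uniform on $(0,1)$ gains nothing.**

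**We then treat the "sort-difference" priors of Paninski (2003) with an unknown unimodal base density. For estimators that ignore the bin labels, and $m/(\log m)^2\le N\le m$ samples, the minimax error is of order $m/(N\log^2 m)$.**

## 1 Introduction

Paninski (2003) describes two very different versions of the entropy estimation problem. In the first, the distribution on $m$ bins is arbitrary, and no estimator succeeds with $m^{1-\alpha}$ samples. In the second, the bin probabilities are the gaps between $m-1$ points drawn from a known density on the unit interval. Under this sort-difference prior the entropy is nearly deterministic, and no samples are needed at all.

What happens if the density is unknown? The entropy is still nearly deterministic, but its value must now be learned. Each bin probability is, roughly, an unknown scale times an independent exponential variable. The question is thus whether random multiplicative scatter, laid over an arbitrary distribution, changes the difficulty of the problem.

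One might expect the scatter to hurt, as noise does in deconvolution. We show that it can help, and that the benefit is governed by the smoothness of the noise. In the worst case, the best estimator reduces the $m/N$ bias of the maximum likelihood estimator by a factor of order $\log m$. With exponential scatter the factor is $(\log m)^2$. Every larger power of $\log m$ occurs for some noise law, and lognormal scatter exceeds them all.

Section 2 defines the two models, and section 3 reviews earlier work. Section 4 states the main theorem. Section 5 constructs the estimator and describes the matching lower bound, and section 6 returns to sort-difference priors. Examples are computed in appendix A, and the longer proofs are in appendix B.

## 2 The Setup: Two Models Between Bayes and Minimax

A random distribution $q$ on $m$ bins is drawn once. We see $N$ independent samples from $q$ and wish to estimate $H(q)=-\sum_i q_i\log q_i$. The *error* of an estimator is $(E(\hat H-H(q))^2)^{1/2}$, where the expectation covers both $q$ and the samples. An estimator is *symmetric* if it depends only on the histogram order statistics $h_j$, the numbers of bins observed exactly $j$ times.

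In the *multiplicative noise model*,

$$q_i=\frac{w_i\xi_i}{\sum_l w_l\xi_l}.$$

The weights $w_i\ge0$ are unknown and not all zero. The $\xi_i$ are unobserved independent copies of a positive variable $\xi$ whose law is known. Let $R(m,N)$ be the infimum, over all estimators, of the largest error over all $w$. The choice $\xi\equiv1$ gives the usual minimax problem. For gamma $\xi$ and equal weights, $q$ has a Dirichlet law.

In the *sort-difference model*, $m-1$ independent points with unknown density $p$ cut $[0,1]$ into $m$ intervals, and $q$ lists their lengths. Let $R_{SD}(m,N)$ be the infimum, over symmetric estimators, of the largest error over all unimodal $p$. Monotone densities count as unimodal, and no bound or smoothness is imposed. Symmetry is part of this second problem, since the order of the bins carries information about $p$.

We write $L=\log m$, $\Lambda=L/2$, and $\pi_j(\lambda)=e^{-\lambda}\lambda^j/j!$. Positive constants $c,C,m_0$, and those implied by $\asymp$, depend at most on the law of $\xi$.

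## 3 Previous Work

**3.1 The Worst Case.** Paninski (2004) showed that $o(m)$ samples suffice, and Valiant and Valiant (2011) found the threshold $m/\log m$. The full rate is as follows (see also Jiao, Venkat, Han, & Weissman, 2015).

**Theorem** (Wu & Yang, 2016). *For $\xi\equiv1$ and $N$ at least a constant multiple of $m/\log m$,*

$$R(m,N)\asymp\frac{m}{N\log m}+\frac{\log m}{\sqrt N}.$$

This is the noiseless case of our theorem 1, whose proof does not use it. Han, Jiao, and Weissman (2015) found the same single logarithm over classes with bounded entropy.

**3.2 Random Distributions.** Dirichlet priors for entropy were studied by Wolpert and Wolf (1995) and by Nemenman, Shafee, and Bialek (2002). Concentration of the entropy under sort-difference priors is the subject of theorems 6 and 7 of Paninski (2003). In these works the prior is fully specified. Our first model is a smoothed analysis in the sense of Spielman and Teng (2004). We know of no earlier minimax rate for either model beyond the noiseless case.

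**3.3 Sources of the Method.** Equation 5.1 below expresses the entropy estimators of Grassberger (2003) and Schürmann (2004), with a complex parameter. Bessel-type smoothing of such series appears in Orlitsky, Suresh, and Wu (2016) and Hao and Li (2020). Balancing bias and variance by regularized least squares is the idea behind Paninski's "best upper bound" estimator. We solve our version by spectral factorization, following Wiener (1949).

The lower bounds use the product priors and Poisson sampling of Wu and Yang (2016). Polyanskiy and Wu (2019) developed the duality between such priors and linear estimators, together with complex-analytic tools for species problems. Standard facts on Hardy spaces can be found in Koosis (1998).

## 4 Multiplicative Noise: The Gain Formula

Let

$$\varphi(t)=E\xi^{it},\qquad \psi(t)=-\log|\varphi(t)|.$$

We use two conditions:

- **(M)** $|\varphi|$ is nonincreasing on $[0,\infty)$.
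- **(D)** $\log\xi$ is infinitely divisible, and $E\xi^7<\infty$.

For $\operatorname{Re}s>0$, define

$$V(s)=\frac1\pi\int_{-\infty}^{\infty}\frac{s\,(\Lambda-\psi(t))_+}{s^2+t^2}\,dt. \tag{4.1}$$

This function is analytic, and its real part is the Poisson integral of $(\Lambda-\psi)_+$. Under (M) it is positive and nonincreasing on the positive axis, so there is a unique $T>0$ with $V(T)=T$. Set

$$d=\Lambda-V(1)=\frac1\pi\int_{-\infty}^{\infty}\frac{\min(\psi(t),\Lambda)}{1+t^2}\,dt,\qquad G=Te^{d}.$$

We call $G$ the *gain*. It depends only on $m$ and the noise law.

**Theorem 1** (Minimax rate).

*a. Assume (M). For all $m\ge2$ and $N\ge1$, some symmetric estimator has error at most*

$$C\left(\frac{m}{NG}+\frac{\log m}{\sqrt N}\right)$$

*for every $w$. Here $C$ is an absolute constant.*

*b. Assume (M) and (D), and let $m\ge m_0$. If $N\ge m/G$, then*

$$R(m,N)\ge c\left(\frac{m}{NG}+\frac{\log m}{\sqrt N}\right).$$

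*If $N<m/G$, then $R(m,N)\ge c$.*

Since $G\le\Lambda\sqrt m$, it follows that under (M) and (D), uniformly consistent estimation as $m\to\infty$ is possible exactly when $NG/m\to\infty$.

**Corollary 1.** *The following noise laws satisfy (M) and (D) and have the gains shown.*

| Law of $\xi$ | Order of $G$ |
|---|---|
| Constant, or uniform on $(0,1)$ | $\log m$ |
| Gamma, of any fixed shape | $(\log m)^2$ |
| The power $\gamma>0$ of a gamma variable | $(\log m)^{1+\gamma}$ |
| A product of $k$ independent gamma variables | $(\log m)^{1+k}$ |
| Lognormal, with $\operatorname{Var}(\log\xi)=\sigma^2>0$ | $(\log m)^{3/4}\exp\big(\frac{2\sigma}{\pi}\sqrt{\log m}\big)$ |

A gamma variable of large shape is almost constant in relative terms, while a uniform variable is not. So the size of the noise does not determine the order of the gain. The relevant property is the following.

**Corollary 2.** *Assume (M). If $\int\psi(t)(1+t^2)^{-1}dt$ is finite, then $G\asymp\log m$. Otherwise $G/\log m\to\infty$.*

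Both corollaries are proved in appendix A.

## 5 Spectral Factorization and Bias

For a function $f$ on $(0,\infty)$, write

$$\|f\|^2=\int_0^\infty|f(r)|^2\frac{dr}{r},\qquad \tilde f(s)=\int_0^\infty f(r)r^s\frac{dr}{r},\qquad f^\xi(r)=Ef(r/\xi).$$

The Mellin transform of $f^\xi$ at $s=it$ is $\varphi(t)\tilde f(it)$. Plancherel's identity reads $2\pi\|f\|^2=\int|\tilde f(it)|^2dt$.

**5.1 A Family of Linear Estimators.** Suppose for now that the sample size is Poisson with mean $N'=N/2$. Given $q$, the counts $n_i$ are then independent Poisson variables with means $N'q_i$.

For $j\ge1$ and $|1-\zeta|<1$, let

$$a^0_j=j\,\frac{\Gamma'(j)}{\Gamma(j)},\qquad \rho_j(\zeta)=j\sum_{l\ge j}\frac{(1-\zeta)^l}{l},$$

and let $a_0^0=\rho_0=0$. If $n$ is Poisson with mean $\lambda$, then

$$E\big(a^0_n+\rho_n(\zeta)\big)=\lambda\log\lambda+\lambda E_1(\zeta\lambda),\qquad E_1(x)=\int_1^\infty e^{-xu}\frac{du}{u}. \tag{5.1}$$

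We average over $\zeta$ in two stages. First, for $r>0$, put

$$\bar\rho_j(r)=\frac{6}{2\pi i}\int_{\operatorname{Re}z=1+r}\rho_j(r/z)\,e^zz^{-4}\,dz.$$

Second, take a real function $b$ with $\int b(r)\,dr=1$ and $D:=\|e^{2r}b\|<\infty$, and define

$$a_j=a_j^0+\int_0^\infty b(r)\bar\rho_j(r)\,dr,\qquad \hat H_b=\frac1{N'}\sum_j(j\log N'-a_j)\,h_j.$$

The bias involves the Bessel function $J_3$ through

$$\mathcal J(u)=6u^{-3/2}J_3(2\sqrt u),\qquad \beta(x)=x\int_x^\infty\mathcal J(u)\frac{du}{u},\qquad B(\lambda)=\int_0^\infty b(r)\beta(r\lambda)\frac{dr}{r},$$

with $B(0)=0$. The constants in the next three propositions are absolute.

**Proposition 1.** *For every $q$,*

$$E(\hat H_b\mid q)=H(q)-\frac1{N'}\sum_iB(N'q_i),\qquad \operatorname{Var}(\hat H_b\mid q)\le C\Big(\frac{L^2}{N}+\frac{mD^2}{N^2}\Big).$$

A worst-case analysis would require $B$ to be small everywhere. Here $B$ may be large, provided that it nearly cancels on averaging over $\xi$.

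**Proposition 2.** *For every noise law and all $w_1,\dots,w_m\ge0$,*

$$\Big(E\sup_{v>0}\Big|\sum_iB(vw_i\xi_i)\Big|^2\Big)^{1/2}\le C\big(m\|b^\xi\|+\sqrt m\,D\big).$$

The supremum over $v$ takes care of the random normalization of $q$.

**5.2 Choosing the Weights.** We want both $\|b^\xi\|$ and $m^{-1/2}D$ to be small. This suggests amplifying each frequency by $1/|\varphi|$, but by no more than $\sqrt m$. The function $\sqrt m\,e^{-V}$ has exactly this boundary modulus. For a small absolute constant $\epsilon$, define $b$ by

$$\tilde b(s)=(\epsilon T)^{s-1}\frac{K(s)}{K(1)},\qquad K(s)=\frac{e^{-V(s)}}{(1+s)(1+s/T)^T}. \tag{5.2}$$

**Proposition 3.** *Under (M), equation 5.2 defines a real $b$ with*

$$\int b(r)\,dr=1,\qquad \|b^\xi\|\le C/G,\qquad D\le C\sqrt m/G.$$

**Proof of Theorem 1a.** Propositions 1 through 3 give the bound under Poisson sampling. Clipping the estimate to $[0,L]$ does not increase its error.

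Given exactly $N$ samples, draw a Poisson number with mean $N/2$ and use a random subsample of that size. If the number exceeds $N$, return zero. This event adds at most $Le^{-cN}$ to the error. Averaging over the extra randomness gives a symmetric estimator whose error is no larger. ∎

**5.3 The Converse.** For the lower bound we need a perturbation of the weights that moves the entropy but is almost invisible after noise and sampling. The same factorization supplies one. Let

$$\nu(x)=\tfrac34\min(x,x^{-3}),$$

which is a probability density with respect to $dx/x$.

**Proposition 4.** *Assume (M) and (D), and let $m\ge m_0$. There is a real function $f$ with $|f|\le C\nu$,*

$$\int f\,\frac{dx}{x}=\int xf\,\frac{dx}{x}=0,\qquad \int (x\log x)f\,\frac{dx}{x}\ge c,$$

*such that the numbers $\Delta_j=\int E\pi_j(x\xi/G)\,f(x)\,dx/x$ satisfy*

$$\sum_{j\ge0}(1+j)^2|\Delta_j|\le Cm^{-1/2}G^{-3}.$$

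Drawing the weights from two small perturbations of $\nu$ then gives theorem 1b (section B.5).

## 6 Sort-Difference Priors with an Unknown Density

Let $Q$ be the quantile function of $p$. Uniform spacings are normalized exponential variables $\xi_i$, so one expects

$$q_i\approx Q'(i/m)\,\frac{\xi_i}{\sum_l\xi_l}.$$

Corollary 1 therefore predicts a gain of $(\log m)^2$, and this is correct.

**Theorem 2** (Sort-difference rate). *For $m\ge m_0$ and $m/(\log m)^2\le N\le m$,*

$$R_{SD}(m,N)\asymp\frac{m}{N(\log m)^2},$$

*with absolute constants. The lower bound already holds for nonincreasing densities.*

The approximation above is accurate enough for the upper bound. The lower bound needs a comparison in total variation, which we obtain by randomizing the widths of the steps of a step density. See sections B.6 and B.7.

## 7 Directions for Future Work

**7.1 Unknown Noise.** The estimator needs only an upper bound on $|\varphi|$, and one choice serves all gamma laws (section A.2). We do not know whether a single estimator can attain every rate in corollary 1.

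**7.2 Mutual Information.** If the cells of a contingency table carry independent noise, theorem 1 applies to the joint entropy. The marginal probabilities are sums of noisy cells and need a separate analysis.

**7.3 Finite Samples.** We have not optimized constants or tested the estimator numerically. The value of $m$ at which the extra gain becomes useful is open.

## 8 Conclusions

The results have a positive side:

- The $m/\log m$ barrier does not survive gamma or lognormal perturbations of any fixed size.
- Under (M) and (D), the optimal rate has an explicit formula. It is attained, after subsampling and clipping, by an estimator linear in the histogram order statistics.

They also have a negative side:

- Some substantial perturbations, such as uniform noise, leave the barrier in place.
- The concentration of entropy under a sort-difference prior does not make estimation easy once the base density is unknown. Symmetric estimators still need on the order of $m/(\log m)^2$ samples, even for monotone densities.

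## Appendix A: Additional Results

**A.1 Computing the Gain.**

**Proof of Corollary 2.** Since $\psi$ is finite near zero, $V(1)\to\infty$ with $m$. Hence $1\le T\le\Lambda$ for large $m$. Comparing Poisson kernels gives $\Lambda-V(x)\le xd$ for $x\ge1$. At $x=T$ this yields $T\ge\Lambda/(1+d)$, so

$$\Lambda\le\Lambda\frac{e^d}{1+d}\le G\le\Lambda e^d. \tag{A.1}$$

As $m\to\infty$, $d$ increases to $\pi^{-1}\int\psi(t)(1+t^2)^{-1}dt$. ∎

**Proof of Corollary 1.** Exponential, normal, and log-gamma laws are infinitely divisible, and every $\xi$ in the table has all positive moments. This gives (D).

For uniform noise, $|\varphi(t)|=(1+t^2)^{-1/2}$. Corollary 2 covers this case and the constant case.

For a gamma variable of shape $\alpha$,

$$|\varphi(t)|^2=\prod_{n\ge0}\big(1+t^2/(\alpha+n)^2\big)^{-1},$$

so (M) holds, and it is inherited by powers and products. Stirling's formula gives $\psi(t)=\frac\pi2\gamma|t|+O(\log(2+|t|))$, where $\gamma$ is the power or the number of factors. Thus $d=\gamma\log\Lambda+O(1)$. Also $V(x)\ge\Lambda/4$ for $x\le c\Lambda$, so $T\asymp\Lambda$.

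For lognormal noise, $\psi(t)=\sigma^2t^2/2$, which reaches $\Lambda$ at $t_0=\sqrt L/\sigma$. Therefore

$$d=\frac2\pi\Big(\frac{\sigma^2}2(t_0-\arctan t_0)+\Lambda\arctan\frac1{t_0}\Big)=\frac{2\sigma}{\pi}\sqrt L+O(1).$$

For $x\ge t_0$ we have $V(x)\asymp L^{3/2}/x$, so $T\asymp L^{3/4}$. ∎

**A.2 Unknown Gamma Shape.** The proof of proposition 3 also works when $V$ is built from any continuous even function $\Phi$ that is nonincreasing on $[0,\infty)$ with $\Phi(0)=1$, in place of $|\varphi|$. If $|\varphi|\le A\Phi$, the bound on $\|b^\xi\|$ is multiplied by $A$. Take

$$\Phi(t)=\min\big(1,e^{\sqrt{|t|}-\pi|t|/2}\big).$$

Its gain is of order $L^2$, and every gamma law has $|\varphi|\le A\Phi$ for some $A$. So one estimator attains the rate of theorem 1 for every fixed gamma shape.

## Appendix B: Proofs

**B.1 Conditional Bias and Variance (Proposition 1).** For Poisson $n$ with mean $\lambda$, we have $E[nF(n-1)]=\lambda EF(n)$ and $E(1-u)^n=e^{-\lambda u}$. Apply these to

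$$\frac{\Gamma'(n+1)}{\Gamma(n+1)}=\Gamma'(1)+\int_0^1\frac{1-(1-u)^n}{u}\,du,\qquad \sum_{l>n}\frac{(1-\zeta)^l}{l}=\int_\zeta^1\frac{(1-u)^n}{u}\,du.$$

The two expectations are $\log\lambda+E_1(\lambda)$ and $E_1(\zeta\lambda)-E_1(\lambda)$. This proves equation 5.1.

On $\operatorname{Re}z=1+r$ we have $|1-r/z|\le e^{-u}$ with $u=r/|z|^2$. Since $xE_1(x)\le C\min(x,1/x)^{1/4}$, for $j\ge1$ we get

$$r|\rho_j(r/z)|\le r+|z|^2\,juE_1(ju)\le r+C|z|^{5/2}\min\big(jr,1/(jr)\big)^{1/4}.$$

Integrating in $z$ shows that $\|e^{-2r}r\bar\rho_j\|\le C$ uniformly in $j$. By Cauchy-Schwarz,

$$|a_j-a_j^0|\le CD. \tag{B.1}$$

These bounds also allow expectations to be taken under the integrals defining $a_j$.

Termwise integration along any vertical line in the right half-plane gives

$$\frac6{2\pi i}\int e^{-x/z}e^zz^{-4}dz=\sum_{k\ge0}\frac{6(-x)^k}{k!\,(k+3)!}=\mathcal J(x).$$

Equation 5.1 now yields $E(a_n^0+\bar\rho_n(r))=\lambda\log\lambda+\beta(r\lambda)/r$. Hence $Ea_n=\lambda\log\lambda+B(\lambda)$, which is the bias formula.

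For the variance, use the Poisson Poincaré inequality

$$\operatorname{Var}F(n)\le\lambda E\big(F(n+1)-F(n)\big)^2.$$

The increments of $F(j)=a_j^0-j\log N'$ are $\log((j+1)/N')+O(1)$. Since $\log^2y\le y+1/y$, we have $E\log^2\frac{n+1}{\lambda+1}\le3$. Therefore

$$\sum_i\operatorname{Var}F(n_i)\le CN\sum_iq_i(1+\log^2q_i)\le CNL^2.$$

By equation B.1, the remaining terms $a_{n_i}-a^0_{n_i}$ have total variance at most $CmD^2$. ∎

**B.2 Averaging over the Noise (Proposition 2).** We have $|\mathcal J(u)|\le C(1+u)^{-3/2}$ and $x\beta'=\beta-x\mathcal J$. Thus

$$|\beta(x)|+|x\beta'(x)|\le C\min(x,1/x)^{1/2}.$$

The inequalities of Young and Cauchy-Schwarz give

$$\|B\|+\|\lambda B'\|+\sup|B|\le CD,\qquad |B(\lambda)-B(\lambda')|\le CD|\lambda-\lambda'|^{1/2}. \tag{B.2}$$

Moreover, for each $v>0$,

$$|EB(v\xi)|=\Big|\int b^\xi(r)\beta(rv)\frac{dr}r\Big|\le C\|b^\xi\|.$$

Let $S(u)=\sum_i\big(B(e^uw_i\xi_i)-EB(e^uw_i\xi_i)\big)$. Independence and equation B.2 give

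$$E\sup_uS(u)^2\le E\int(S^2+S'^2)\,du\le CmD^2.$$

Adding back the means proves the proposition. ∎

**B.3 The Weights (Proposition 3).** Since $\operatorname{Re}V\ge0$, the function $K$ lies in the Hardy space $H^2$ of the right half-plane. It is real on the real axis. By the Paley-Wiener theorem, $b$ is real, square integrable for $dr/r$, and supported on $(0,\epsilon T]$. Its integral is $\tilde b(1)=1$.

We have

$$\frac1{TK(1)}\le\frac{2e\sqrt m}{G},\qquad |\varphi(t)|\,e^{-\operatorname{Re}V(it)}\le m^{-1/2}.$$

Plancherel's identity gives $\|b^\xi\|\le C/(\epsilon G)$. Expanding $e^{2r}$ and applying the same identity to each $r^kb$ gives

$$D\le\frac{C\sqrt m}{\epsilon G}\sum_{k\ge0}\frac{(2\epsilon T)^k}{k!}\sup_{\operatorname{Re}s=k}e^{-Y(s)},\qquad Y(s)=\operatorname{Re}V(s)+T\log|1+s/T|\ge0.$$

It remains to bound the sum. Let $1\le k=\operatorname{Re}s\le T$. If $|s|\le T$, the inequality $|s-iu|^2\le2(|s|^2+u^2)$ and the monotonicity of $V$ give

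$$\operatorname{Re}V(s)\ge\frac{k}{2|s|}V(|s|)\ge\frac{kT}{2|s|}.$$

In all cases, $T\log|1+s/T|\ge\frac14\min(T,|s|^2/T)$. Together these imply $Y(s)\ge\frac14k(T/k)^{1/3}$. The $k$th term is therefore at most

$$\Big(2e\epsilon\,(T/k)\,e^{-(T/k)^{1/3}/4}\Big)^k\le2^{-k},$$

if $\epsilon$ is a small enough absolute constant. For $k>T$ the term is at most $(2e\epsilon)^k\le2^{-k}$. The sum is at most 2. ∎

**B.4 An Invisible Perturbation (Proposition 4).**

*Step 1: A perturbation for the noiseless problem.* Let $\chi(u)=u^4e^{4iu}(1-iu)^{-12}$, and let $\tau$ be the image of $\chi(u)\,du$ on $\mathbb R$ under $u\mapsto u^2$. It is a real signed measure, and $\int(z^{-1}+z^3)\,d|\tau|<\infty$. Closing the contour in the upper half-plane gives

$$\int d\tau=\int z\,d\tau=0,\qquad \int\frac z{z+s}\,d\tau=-\pi\sqrt s\,\chi(i\sqrt s)<0\quad(s>0).$$

Since

$$z\log z=\int_0^\infty\Big(\frac z{1+s}-\frac z{z+s}\Big)ds, \tag{B.3}$$

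we get $\int z\log z\,d\tau>0$.

For complex $\zeta$,

$$\sum_j(1+j)^2|\pi_j(\zeta)|\le C(1+|\zeta|)^2e^{|\zeta|-\operatorname{Re}\zeta}.$$

Move the contour in $\int\pi_j(ru^2)\chi(u)\,du$ to $\operatorname{Im}u=1/r$. There $|ru^2|-\operatorname{Re}(ru^2)=2/r$ and $|e^{4iu}|=e^{-4/r}$. Hence

$$\sum_j(1+j)^2\Big|\int\pi_j(rz)\,d\tau(z)\Big|\le C(1+r)^2e^{-2/r}\qquad(r>0). \tag{B.4}$$

*Step 2: Consequences of infinite divisibility.* Put $M(s)=E\xi^s$. By (D), the Lévy-Khintchine formula extends to $0\le\operatorname{Re}s\le7$ (Sato, 1999, theorem 25.17). With Gaussian variance $\sigma^2$ and Lévy measure $\Pi$, it gives

$$\psi_a(t):=-\log\Big|\frac{M(a+it)}{M(a)}\Big|=\frac{\sigma^2t^2}2+\int(1-\cos tx)e^{ax}\,\Pi(dx),\qquad 0\le a\le7.$$

In particular $\psi_0=\psi$ and $\psi_a(t)\le C(1+t^2)$. The inequality $(1-\cos tx)(1-\cos ux)\ge0$ gives

$$\psi_a(t+u)+\psi_a(t-u)\le2\psi_a(t)+2\psi_a(u). \tag{B.5}$$

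Let $\omega(t)=\int_{|x|\le1}(1-\cos tx)|x|\,\Pi(dx)$. For some constant $A$ and all $a,a'\in[0,7]$,

$$|\psi_a-\psi_{a'}|\le A+A\omega,\qquad \int\frac{\omega(t)}{t^2}dt=\pi\int_{|x|\le1}x^2\,\Pi(dx)<\infty. \tag{B.6}$$

To absorb these differences, define

$$W(s)=(2+s)^{-2}\exp\Big(Ae^3\int_{|x|\le1}(e^{-s|x|}-1)|x|\,\Pi(dx)\Big).$$

The function $(2+s)^2W(s)$ is analytic and bounded for $\operatorname{Re}s\ge-1$. Also $W(1)>0$, and

$$|W(a+it)|\le C(1+t^2)^{-1}e^{-A\omega(t)}\qquad(-1\le a\le3). \tag{B.7}$$

*Step 3: Factorization.* Let $\mathcal O$ be the outer function of the right half-plane, positive on the real axis, with

$$|\mathcal O(it)|^2=e^{-2\psi_3(t)}+1/m.$$

It is continuous up to the boundary, and $m^{-1/2}\le|\mathcal O|\le\sqrt2$. Put

$$F=\min(\psi_3,\Lambda),\qquad P_x(t)=\frac1\pi\int\frac{xF(t+u)}{x^2+u^2}\,du.$$

Then $1\le|\mathcal O(x+it)|\,e^{P_x(t)}\le\sqrt2$.

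Equation B.5 implies $F(t+u)+F(t-u)\le2\psi_3(t)+2F(u)$; when $\psi_3(u)\ge\Lambda$ this is immediate. Hence $P_x(t)\le\psi_3(t)+P_x(0)$.

By equation B.6, $P_1(0)=d+O(1)$. For $x=2$ and $x=4$, the kernel of $xP_1(0)-P_x(0)$ is $O((1+u^2)^{-2})$, while $F(u)\le C(1+u^2)$. So $P_x(0)=xd+O(1)$ for these $x$. We conclude that

$$|\mathcal O(4+it)|^{-1}\le Ce^{4d+\psi_3(t)},\qquad \mathcal O(2)^{-1}\ge ce^{2d}. \tag{B.8}$$

Define a real function $k$ by Mellin inversion from

$$\tilde k(s)=W(s)\,\frac{M(6-s)}{\mathcal O(3-s)},\qquad -1\le\operatorname{Re}s\le3.$$

By equations B.6 through B.8, its modulus is at most $C/(1+t^2)$ at $s=3+it$, and at most $Ce^{4d}/(1+t^2)$ at $s=-1+it$. Inverting along these two lines, and evaluating at $s=1$, we get

$$|k(y)|\le C\min(e^{4d}y,\,y^{-3}),\qquad \tilde k(1)\ge ce^{2d}. \tag{B.9}$$

*Step 4: The effect of the noise on $k$.* Inversion on $\operatorname{Re}s=3$ gives

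$$k^\xi(y)=\frac{M(3)^2}{2\pi}\int W(3+it)\Big(\mathcal O(it)-\frac1{m\,\mathcal O(-it)}\Big)y^{-3-it}\,dt.$$

The second term contributes at most $Cm^{-1/2}y^{-3}$.

For the first term, consider the bounded analytic function $(1+z)^2W(3+z)\mathcal O(z)e^{-V(z)}$ on the right half-plane. By equations B.6 and B.7, its boundary modulus is at most $Cm^{-1/2}$. The same bound therefore holds inside.

Now move the contour to $\operatorname{Re}z=T$. By (M), $\operatorname{Re}V(T+it)$ is the convolution of two even functions that are nonincreasing in $|t|$. It is thus at most $V(T)=T$. The first term is at most $Cm^{-1/2}e^Ty^{-3-T}$. Since $1+\log(1/y)\le1/y$,

$$|k^\xi(y)|\le Cm^{-1/2}y^{-3}e^{T/y}\qquad(y>0). \tag{B.10}$$

*Step 5: Assembly.* Let

$$f(x)=e^{-3d}\int k(e^{-d}x/z)\,d\tau(z).$$

Equation B.9 and the bound $\nu(x/z)\le\nu(x)\max(z^{-1},z^3)$ give $|f|\le C\nu$. We have

$$\tilde f(s)=e^{(s-3)d}\,\tilde k(s)\int z^s\,d\tau.$$

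So $\tilde f(0)=\tilde f(1)=0$ and $\tilde f'(1)\ge c$, which are the three moment claims. Finally, since $G=Te^d$,

$$\Delta_j=e^{-3d}\int k^\xi(y)\int\pi_j(yz/T)\,d\tau(z)\,\frac{dy}y.$$

Equations B.4 and B.10 give

$$\sum_j(1+j)^2|\Delta_j|\le Cm^{-1/2}e^{-3d}\int_0^\infty y^{-3}(1+y/T)^2e^{-T/y}\frac{dy}y\le Cm^{-1/2}G^{-3}.\qquad∎$$

**B.5 The Lower Bound (Theorem 1b).** Put $g=1/G$, which is at most 1 by equation A.1. Fix $0<a_1<a_2$ with $P(a_1\le\xi\le a_2)\ge1/2$. Assume first that $N\ge mg$.

*The term $L/\sqrt N$.* Let $w_i=1/(m-1)$ for $i<m$, and let $w_m$ be either $1$ or $1+N^{-1/2}/10$. Reveal all the $\xi_i$ to the estimator. By the law of large numbers, for large $m$ the following hold together with probability at least $1/4$:

- $\xi_m\in[a_1,a_2]$;
- the other $\xi_i$ have average within a factor of 2 of $E\xi$;
- the distribution obtained by normalizing them has entropy at least $L/2$.

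On this event the two values of $q_m$ are bounded away from 0 and 1, and differ by order $N^{-1/2}$. The two entropies then differ by at least $cL/\sqrt N$. The two sample laws have Kullback-Leibler divergence at most $1/100$. The two-point testing bound gives $R\ge cL/\sqrt N$.

*The term $mg/N$.* We may assume $N\le m^2g^2$, since otherwise the previous term is larger. For a small constant $\delta$, draw $x_1,\dots,x_{m-1}$ independently from $(\nu\pm\delta f)\,dx/x$. Set $w_i=gx_i$ and $w_m=4N/a_1$. Condition on any value of $\xi_m$ in $[a_1,a_2]$.

Give the estimator independent Poisson counts with means $\lambda_i=w_i\xi_i$. With probability tending to one, these supply at least $N$ samples from $q$.

The first $m-1$ counts are independent, with law $\bar p_j\pm\delta\Delta_j$, where

$$\bar p_j=\int E\pi_j(gx\xi)\,\nu(x)\frac{dx}x\ge cg^3\int_{a_2}^\infty\pi_j(\lambda)\lambda^{-4}d\lambda\ge cg^3(1+j)^{-4}.$$

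By proposition 4, the squared Hellinger distance per count is at most

$$2\delta^2\sum_j\Delta_j^2/\bar p_j\le C\delta^2/m.$$

For small $\delta$, the two laws of the data are within $1/4$ in total variation.

Let $S=\sum_{i<m}\lambda_i$ and $U=\sum_{i<m}\lambda_i\log(\lambda_i/g)$. Then

$$H(q)=\log\Big(1+\frac S{\lambda_m}\Big)+\frac{S\log(\lambda_m/g)-U}{\lambda_m+S}.$$

Both sums have means $O(mg)$ and standard deviations $O(g\sqrt m)$. By proposition 4, $ES$ is the same under the two priors, while $EU$ differs by at least $cmg$.

We have $\lambda_m\asymp N\ge mg$ and $\log(\lambda_m/g)=O(L)$. So under the two priors, $H(q)$ lies within $O_P(g\sqrt m\,L/N)$ of two constants that differ by at least $cmg/N$. An estimator whose error was a sufficiently small multiple of $mg/N$ would distinguish the priors, contradicting the total variation bound. The estimates are uniform in $\xi_m\in[a_1,a_2]$, so $R\ge cmg/N$.

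For $N<mg$, use the monotonicity of $R$ in $N$ and the bound at $\lceil mg\rceil$. ∎

**B.6 Sort-Difference Priors: Upper Bound (Theorem 2).** Take $b$ from proposition 3 for standard exponential $\xi$, with $m^{1/5}$ in place of $m$. Then $\|b^\xi\|\le C/L^2$ and $D\le Cm^{1/10}$. By proposition 1 and the subsampling argument of section 5.2, it suffices to show that $\sum_iB(N'q_i)$ has root mean square $O(m/L^2)$.

The function $w=Q'=1/p(Q)$ is first nonincreasing and then nondecreasing on $(0,1)$, and $\int w\le1$. On $[\delta,1-\delta]$ it is therefore at most $1/\delta$ and has total variation at most $2/\delta$. Take $\delta=m^{-1/4}/2$.

Represent the uniform order statistics as $U_i=\sum_{l\le i}\xi_l/\sum_{l\le m}\xi_l$. For $1<i<m$,

$$q_i=\int_{U_{i-1}}^{U_i}w.$$

Put $q_i^*=w(i/m)(U_i-U_{i-1})$, and let $I$ be the set of $i$ with $m^{3/4}\le i\le m-m^{3/4}$.

Outside an event of probability $O(m^{-10})$, all $i$ satisfy $|U_i-i/m|\le Lm^{-1/2}$ and $U_i-U_{i-1}\le L^2/m$. Then, for $i\in I$, $|q_i-q_i^*|$ is at most $L^2/m$ times the variation of $w$ within distance $2Lm^{-1/2}$ of $i/m$. These windows lie in $[\delta,1-\delta]$, and each point belongs to $O(L\sqrt m)$ of them. Hence

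$$\sum_{i\in I}|q_i-q_i^*|\le CL^3m^{-1/4}.$$

By equation B.2, Cauchy-Schwarz, and $N\le m$,

$$\Big|\sum_iB(N'q_i)-\sum_{i\in I}B(N'q_i^*)\Big|\le CD\big(m^{3/4}+L^{3/2}m^{7/8}\big)=o(m/L^2).$$

On the exceptional event the difference is at most $CDm$, which contributes negligibly. Proposition 2 bounds the root mean square of $\sum_{i\in I}B(N'q_i^*)$ by $Cm/L^2$. ∎

**B.7 Sort-Difference Priors: Lower Bound (Theorem 2).**

*Step 1: Two laws with few atoms.* Let $k=\lceil2L\rceil$ and

$$F(x)=(1-x/2)(1-x/3)(1-x/5)\prod_{j=1}^k(1-x/j^2).$$

Let $\tau$ now put mass $1/F'(z)$ at each root $z$. By partial fractions, $\tau$ annihilates polynomials of degree at most $k$, and $\int(z+s)^{-1}d\tau=-1/F(-s)$. Equation B.3 gives

$$\Big|\int z\log z\,d\tau\Big|=\int_0^\infty\frac{s\,ds}{F(-s)}\ge c.$$

Moreover,

$$\prod_{l\le k,\ l\ne j}|1-j^2/l^2|=\frac{(k-j)!\,(k+j)!}{2(k!)^2}\ge\frac12,$$

so the mass at $j^2$ is $O(j^{-4})$. The masses at $2,3,5$ are bounded, because the product over squares converges there to a nonzero limit. The mass at 1 is at least 1 in absolute value.

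Normalize the positive and negative parts of $\tau$ to probability laws $\mu_\pm$. They live on $[1,k^2]$, have bounded means, and share their first $k$ moments. Their integrals of $z\log z$ differ by at least $c$.

Put $g=1/(4k^2)$. For $v\le1/4$ and exponential $\xi$,

$$E\pi_j(v\xi)=\frac{v^j}{(1+v)^{j+1}}=\sum_{l\ge j}(-1)^{l-j}\binom lj v^l.$$

So Poisson counts with mean $gz\xi$, where $z\sim\mu_\pm$, have laws within $\sum_{l>k}2^{-l}=o(1/m)$ in total variation.

*Step 2: An auxiliary model.* We use $k+4$ *levels* $v_\ell$: the values $gz$ at the roots of $F$, and a reference level $8N/m$. Assign them integers $m_\ell$ summing to $m-1$, as follows.

1. Draw $\lfloor m/2\rfloor$ roots independently from $\mu_\pm$ and count the draws at each level.
2. At each nonreference level, add an independent uniform integer from $\{1,\dots,\lfloor m^{3/4}\rfloor\}$.
3. Give the remainder to the reference level.

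At level $\ell$, lay down $m_\ell+1$ consecutive gaps of lengths $v_\ell\xi_{\ell,i}$, with independent exponential $\xi_{\ell,i}$. Join these pieces in increasing order of level, merging the two gaps that meet at each junction. This leaves $m$ gaps $\lambda_i$. Put $q_i=\lambda_i/S$, where $S=\sum_i\lambda_i$, and observe Poisson counts with means $\lambda_i$.

Assign to each of the $\lfloor m/2\rfloor$ draws its own interior gap at its level. Up to order, the counts in these gaps are independent with the law from step 1. All other counts are independent of them and have the same joint law under both signs. Hence the two laws of $(h_j)$ are within $o(1)$ in total variation.

Write $H(q)=\log S-U/S$, where $U=\sum_i\lambda_i\log\lambda_i$. All levels lie in $[g,8]$, and only $O(Lm^{3/4})$ gaps arise from the added integers and the junctions. So $S$ and $U$ lie within $O_P(m^{4/5})$ of constants $\bar S$ and $\bar U_\pm$ satisfying

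$$4N\le\bar S\le CN,\qquad |\bar U_\pm|\le CNL,\qquad |\bar U_+-\bar U_-|\ge cm/L^2.$$

The entropies thus concentrate at two values at least $cm/(NL^2)$ apart. With probability tending to one, the counts supply $N$ samples. Every symmetric estimator therefore misses $H(q)$ by at least $cm/(NL^2)$, with probability at least $1/3$, under one of the signs.

*Step 3: Comparison with a sort-difference prior.* Let

$$\theta_\ell=\frac{\sum_i\xi_{\ell,i}}{\sum_{\ell',i}\xi_{\ell',i}}.$$

After normalization, piece $\ell$ has length proportional to $v_\ell\theta_\ell$. Let $p_\theta$ be the step density giving this piece probability $\theta_\ell$. Its heights are proportional to $1/v_\ell$, so it is nonincreasing.

Given $\theta$ and $\mathbf m=(m_\ell)$, the cut points of the auxiliary model are distributed as independent uniform points within their pieces. The sort-difference model with density $p_\theta$ has the same property, and there $\mathbf m$ has the multinomial law $\mathrm{Mult}(\cdot\mid\theta)$ on $m-1$ trials. Give $\theta$ the same marginal law in both models. It then suffices to compare the two laws of $(\mathbf m,\theta)$.

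Condition on the $\lfloor m/2\rfloor$ draws. In the auxiliary model, $\mathbf m$ then has the uniform law $u$ on a box of side $\lfloor m^{3/4}\rfloor$ in the nonreference coordinates. Given $\mathbf m$, the vector $\theta$ is Dirichlet with parameters $m_\ell+1$. Its density is $\kappa\,\mathrm{Mult}(\mathbf m\mid\theta)$, where $\kappa$ does not depend on $\mathbf m$. Hence

$$Z(\mathbf m,\mathbf m')=\kappa\int\mathrm{Mult}(\mathbf m\mid\theta)\,\mathrm{Mult}(\mathbf m'\mid\theta)\,d\theta$$

is a symmetric Markov kernel. The total variation distance in question equals

$$\frac12\sum_{\mathbf m}\int\kappa\,\mathrm{Mult}(\mathbf m\mid\theta)\Big|u(\mathbf m)-\sum_{\mathbf m'}u(\mathbf m')\,\mathrm{Mult}(\mathbf m'\mid\theta)\Big|\,d\theta,$$

which is at most

$$\frac12\sum_{\mathbf m,\mathbf m'}Z(\mathbf m,\mathbf m')\,|u(\mathbf m)-u(\mathbf m')|.$$

This last expression is the probability that one step of $Z$, started from $u$, leaves the box. Each coordinate moves by $O(\sqrt m)$ in expectation, so it moves by more than $m^{5/8}$ with probability $O(m^{-1/8})$. It starts within $m^{5/8}$ of a face with probability $O(m^{-1/8})$. The distance is therefore $O(Lm^{-1/8})$.

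Averaging over the draws, the law of $q$ in the auxiliary model is within $o(1)$ of a mixture of sort-difference priors with nonincreasing densities. The conclusion of step 2 transfers to this mixture. Some density in it must then give error at least $cm/(NL^2)$. ∎

## References

Grassberger, P. (2003). *Entropy estimates from insufficient samplings*. arXiv:physics/0307138.

Han, Y., Jiao, J., & Weissman, T. (2015). *Adaptive estimation of Shannon entropy*. arXiv:1502.00326.

Hao, Y., & Li, P. (2020). Bessel smoothing and multi-distribution property estimation. In *Proceedings of the 33rd Conference on Learning Theory*.

Jiao, J., Venkat, K., Han, Y., & Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory, 61*, 2835–2885.

Koosis, P. (1998). *Introduction to $H_p$ spaces* (2nd ed.). Cambridge: Cambridge University Press.

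Nemenman, I., Shafee, F., & Bialek, W. (2002). Entropy and inference, revisited. In *Advances in neural information processing systems, 14*. Cambridge, MA: MIT Press.

Orlitsky, A., Suresh, A. T., & Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences, 113*, 13283–13288.

Paninski, L. (2003). Estimation of entropy and mutual information. *Neural Computation, 15*, 1191–1253.

Paninski, L. (2004). Estimating entropy on $m$ bins given fewer than $m$ samples. *IEEE Transactions on Information Theory, 50*, 2200–2203.

Polyanskiy, Y., & Wu, Y. (2019). *Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens*. arXiv:1902.05616.

Sato, K. (1999). *Lévy processes and infinitely divisible distributions*. Cambridge: Cambridge University Press.

Schürmann, T. (2004). Bias analysis in entropy estimation. *Journal of Physics A, 37*, L295–L301.

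Spielman, D., & Teng, S.-H. (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM, 51*, 385–463.

Valiant, G., & Valiant, P. (2011). Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *Proceedings of the 43rd ACM Symposium on Theory of Computing* (pp. 685–694).

Wiener, N. (1949). *Extrapolation, interpolation, and smoothing of stationary time series*. Cambridge, MA: MIT Press.

Wolpert, D., & Wolf, D. (1995). Estimating functions of probability distributions from a finite set of samples. *Physical Review E, 52*, 6841–6854.

Wu, Y., & Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory, 62*, 3702–3720.
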